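# Complete Poison Removal via Weak Purifiers that Break Down: Exact Limits of Black-Box Progressive Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive backdoor defenses purify a model on untrusted data, use the purified model to select cleaner data, and repeat. The purifier deteriorates when its input is contaminated, and without clean data the defender cannot tell when this has happened. We determine the limits of such loops in a black-box model.

We assume that on every sufficiently spread weighting of the training set with poison share $p$, the purifier's clean accuracy exceeds its attack success rate by at least $\gamma(p)$. The curve $\gamma$ is known and non-increasing. It may be arbitrarily small below its breakdown point $\beta$, and above $\beta$ the purifier may be adversarial.

Let at most $\eta n$ of the $n$ samples be poisoned, with $\eta$ known. If $\eta<\beta$ and $n$ is large, a deterministic defense with no clean data removes **every** poisoned sample while keeping any fixed fraction of the data below $1-\eta/\beta^*$, where
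$$\beta^*=\sup_{0<p<\beta}\frac{p}{1-(1-p)\gamma(p)}.$$
It makes $O(\log n\log\log n)$ calls, which is optimal in order. Against worst-case purifiers, even $2^{n^{1/3}}$ calls cannot improve this fraction, and for $\eta>\beta$ they do asymptotically no better than random selection.

## 1. Introduction

A deep neural network (DNN) trained on untrusted data can inherit a backdoor from a few poisoned images [1]. Most methods for erasing a backdoor need a clean extra dataset, which is hard to obtain when the data source itself is under suspicion.

Mu et al. [2] proposed a way around this requirement. They observed that the adversarial examples of an infected model resemble its triggered images, so fine-tuning on them weakens the backdoor. Their Progressive Backdoor Erasing (PBE) applies this purifier to a contaminated sample, uses the result to select a cleaner sample, and iterates. Their theorem concerns the direction of adversarial perturbations in a linear model. The loop is supported by experiments only, and on BadNets it leaves some poison behind.

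In this paper we ask when such a loop can succeed. There are two obstacles.

The first is that the purifier may be **weak**. Suppose it accepts a fraction $(1+g)/2$ of the clean images and $(1-g)/2$ of the poisoned ones, for a small $g$. If we repeatedly retain the accepted images until the poison share has fallen by a factor $\varepsilon$, only $\varepsilon^{\Theta(1/g)}$ of the clean data remains. The rejected images must therefore be examined again.

The second is that the purifier may **break down**. Rejected images are rich in poison, and fine-tuning on them may strengthen the backdoor. The purifier can then send poison back toward the clean side much faster than it was removed. The defender cannot measure contamination, so it cannot simply disregard these answers.

We show that both obstacles can be overcome without detecting breakdown. Our defense passes the data through a cascade of levels and lets each answer affect the routing only slightly. A level on which the purifier breaks down holds more poison than the cascade was designed for. That surplus carries enough poison toward the exit, whatever the purifier answers.

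Our main contributions are as follows.

- For every non-increasing response curve, we give the exact asymptotic trade-off between data kept and poison left, with and without a clean extra dataset (Theorem 1). Only the boundary case $\eta=\beta$ without clean data is left open.
- We give a deterministic defense that removes all poison whenever the poison bound is below the breakdown point (Theorems 2 and 3). The trigger and the architecture enter only through the assumed response curve.
- We prove that complete removal in this model takes $\Theta(\log n\log\log n)$ calls to the purifier (Theorem 2).

## 2. Related Work

**Backdoor Attack.** Triggers range from visible patches [1] to imperceptible warps [3]. We consider attacks that act through the training data. Backdoors inserted by a malicious trainer, which can be undetectable [4], are outside our scope.

**Backdoor Defense.** Adversarial examples are used to erase backdoors in [2, 5, 6]. Alternation between training and data selection also appears in [7, 8]. Manoj and Blum [9] prove a near equivalence between backdoor filtering and robust generalization, starting from a learner that is already accurate. Filters in robust statistics [10] rely on each step removing more corrupted than clean mass. Our purifier may flag far more clean samples than poisoned ones.

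**Boosting and Diffusion.** The amplification of weak learners goes back to Schapire [11]. The closest work to our algorithm is boosting with branching programs [12, 13], especially the martingale boosting of Long and Servedio [14]. From it we take the idea of moving examples along a random walk, with a separate weak hypothesis at each level. Where these works allow a learner that succeeds only on balanced data, they use labels, possibly noisy, to rebalance. Here the relevant label, poisoned or clean, is never observed.

Our reference walk is a version of Page's cumulative-sum test [15], and our comparison argument is in the spirit of monotone difference schemes [16]. Lemma 4 adapts the spread argument of Paterson et al. [17] for the maximum overhang problem; see also [18].

## 3. Our Approach

### 3.1 Backdoor Attack

Index the training samples by $[n]$. The attacker poisons an arbitrary set $P$ with $|P|\le\eta n$, where $0<\eta<1$. Let $z_i=1$ if $i\in P$ and $z_i=0$ otherwise. Different poisoned samples may carry different triggers and target labels.

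### 3.2 Backdoor Defense

A **call** to the purifier is a probability vector $w$ on the samples with $\max_i w_i\le n^{-1/2}$. It specifies a weighted fine-tuning set of effective size at least $\sqrt n$. The purifier returns suspicion scores $s_i\in[0,1]$.

The defender is **black-box**: it learns about $P$ only through these scores. It may choose calls adaptively and at random, and it finally outputs a set $G\subseteq[n]$ for retraining.

Following [2], we consider two settings. In the first there is no clean data. In the second the defender also has a **clean extra dataset** of at least $\sqrt n$ samples, on which calls may place weight.

### 3.3 Weak Purifiers

The **poison share** of a call is $p=\sum_iw_iz_i$. For $0<p<1$, the **edge** of an answer is
$$\mathrm{Edge}(w,s)=\mathbb E_w[s\mid z=1]-\mathbb E_w[s\mid z=0].$$
With $\bar s=\sum_iw_is_i$, we have
$$\sum_{i\in P}w_i(s_i-\bar s)=\sum_iw_is_i(z_i-p)=p(1-p)\,\mathrm{Edge}(w,s).\tag{1}$$

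For example, let $s_i$ indicate that the fine-tuned model disagrees with the training label of sample $i$. Then the edge is $\mathrm{ACC}-\mathrm{ASR}$, clean accuracy minus attack success rate, both measured under $w$. The cosine score of PBE, reversed and rescaled to $[0,1]$, is another possible choice of $s$.

**Definition.** A **response curve** is a non-increasing function $\gamma:[0,1]\to[-1,1)$ that is positive at some $p>0$. A purifier **obeys** $\gamma$ if $\mathrm{Edge}(w,s)\ge\gamma(p)$ on every call with $0<p<1$. It is otherwise arbitrary, and may depend on $P$ and on earlier calls.

Monotonicity expresses the premise of progressive defense, that cleaner data gives a better purifier. Where $\gamma(p)=-1$, nothing is assumed. Define
$$\beta=\sup\{p:\gamma(p)>0\},\qquad \varphi(p)=\frac{p}{1-(1-p)\gamma(p)},\qquad \beta^*=\sup_{0<p<\beta}\varphi(p).$$
We call $\beta$ the **breakdown point**. For $0<p<\beta$ we have $p<\varphi(p)<1$, so $\beta\le\beta^*\le1$.

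### 3.4 Theoretical Analysis

Fix $\gamma$ and $\eta$, both known to the defender, and a fraction $m\in(0,1)$. Define the optimal residual poison by
$$\mathrm{Res}_n(m)=\inf_{\text{defender}}\ \sup_{P,\ \text{purifier}}\ \frac{\mathbb E|G\cap P|}{n}.$$
Here the defender keeps $\lceil mn\rceil$ samples and makes at most $2^{n^{1/3}}$ calls. The supremum is over sets with $|P|\le\eta n$ and purifiers that obey $\gamma$.

**Theorem 1 (exact trade-off).** *Without clean data,*
$$\lim_{n\to\infty}\mathrm{Res}_n(m)=\begin{cases}\max\{0,\ \eta-\beta^*(1-m)\},&\eta<\beta,\\ \eta m,&\eta>\beta.\end{cases}$$
*With a clean extra dataset, the first expression holds for $\eta<\beta^*$ and the second for $\eta\ge\beta^*$.*

The value $\eta m$ is that of random selection. So, without clean data, a progressive loop can help below the purifier's breakdown point and cannot help above it.

A vanishing poison rate may not suffice, because a few poisoned images can plant a backdoor. The next theorem removes them all.

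**Theorem 2 (complete removal).** *Suppose $\eta<\beta$, or suppose $\eta<\beta^*$ and a clean extra dataset is available. Let $0<m<1-\eta/\beta^*$ and let $n$ be sufficiently large.*

1. *There is a deterministic defender that, for every $|P|\le\eta n$ and every purifier obeying $\gamma$, keeps $\lceil mn\rceil$ samples and no poisoned one. It makes $O(\log n\log\log n)$ calls.*
2. *Every defender that achieves this with probability at least $1/2$, for every such $P$ and purifier, needs $\Omega(\log n\log\log n)$ calls in the worst case. If $\gamma(0)\le1/4$, it needs at least $c_0\gamma(0)^{-3}\log n\log\log n$ calls, where $c_0>0$ is absolute.*

The implicit constants depend on $\gamma$, $\eta$ and $m$. All proofs are in the supplemental material.

### 3.5 Cascaded Backdoor Erasing

**Defense setting.** The basic routine needs only an edge $g\in(0,1]$ on calls whose poison share is at most some $b\in(0,1)$. Given $n\ge2$ and slack parameters $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, put
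$$\rho=\frac{(1+\alpha)\eta}{b},\quad \theta=\frac\alpha8,\quad a=\theta g,\quad \lambda=\log\frac{1+a}{1-a},\quad \Lambda=\log\frac n\delta,$$
$$M=\Big\lceil\frac2\lambda\log\frac{16\Lambda}{\delta}\Big\rceil,\qquad T=\Big\lceil\frac{\lambda M+2\Lambda}{a^2}\Big\rceil.$$

We use two reference walks on the levels $\{-1,0,\dots,M\}$. Both start at $0$, always step from $-1$ to $0$, and are absorbed at $M$. Elsewhere they step by $\pm1$. The *rising* walk steps up with probability $(1+a)/2$, and the *falling* walk steps up with probability $(1-a)/2$. Let $u_t$ and $v_t$ be their respective laws at time $t$. Define
$$B_t(j)=n\big(\rho u_t(j)+(1-\rho)v_t(j)\big),\qquad \chi_t(j)=\frac{n\rho\, u_t(j)}{B_t(j)}.$$
These numbers do not depend on the data.

---

**Algorithm 1: Cascaded Erasing**

**Input:** training set, purifier, and parameters $\eta,g,b,\alpha,\delta$ with $\rho<1$.
**Output:** retained set $G$.

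1. **Initialization:** give each sample weight $1$ at level $0$. Write $W_t(i,j)$ for the weight of sample $i$ at level $j$ at time $t$.
2. **For** $t=0,\dots,T-1$, perform the following moves simultaneously. Weight at level $-1$ moves to $0$, and weight at level $M$ stays. At each occupied level $0\le j<M$:
   - **Step 1 (purify).** Call the purifier on $w_i\propto W_t(i,j)$, obtaining scores $s$ with weighted mean $\bar s$.
   - **Step 2 (split).** Let $\pi=(1-a)/2+a\chi_t(j)$. Send the fraction $\pi+\theta(s_i-\bar s)$ of $W_t(i,j)$ to level $j+1$, and the rest to level $j-1$.
3. **Return** $G=\{i:\sum_{j<M}W_T(i,j)\ge\delta\}$.

---

The fractions lie in $[0,1]$ because $a\le\theta\le1/8$.

#### 3.5.1 Identifying Clean Images

**Theorem 3.** *Let $|P|\le\eta n$ and $\rho<1$. Suppose every call of Algorithm 1 with $0<p\le b$ has edge at least $g$. All other calls may be answered arbitrarily. Then*
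$$G\cap P=\varnothing\qquad\text{and}\qquad|G|\ge(1-\rho-2\delta)n.$$
*The algorithm makes at most $MT=O\big((\alpha g)^{-3}\Lambda\log(\Lambda/\delta)\big)$ calls. Each satisfies $\max_iw_i\le 2\cdot3^{M+1}/((1-\rho)n)$.*

For fixed parameters $M=O(\log\log n)$, so the purifier is only used on sets of effective size at least $n/(\log n)^{O(1)}$.

#### 3.5.2 Strengthening the Purifier

One run of Algorithm 1 keeps nearly a fraction $1-\eta/\beta$ of the data. To reach $1-\eta/\beta^*$, we run it a second time and mix the clean images from the first run into every call. Dilution lowers the poison share. It also lets the purifier earn some edge merely by recognizing the added images. Balancing these two effects gives the function $\varphi$ (Lemma 3).

## 4. Comparison of Defensive Settings

The table gives the supremum of the fractions of data that can be kept with no poison.

| Poison bound | Without clean data | With a clean extra dataset |
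|---|---|---|
| $\eta<\beta$ | $1-\eta/\beta^*$ | $1-\eta/\beta^*$ |
| $\beta<\eta<\beta^*$ | $0$ | $1-\eta/\beta^*$ |
| $\eta>\beta^*$ | $0$ | $0$ |

**Sudden breakdown.** Suppose $\gamma(p)=g$ for $p\le\beta$ and $\gamma(p)=-1$ beyond. For $\eta<\beta$, the optimal fraction is
$$1-\frac\eta\beta\big(1-g(1-\beta)\big).$$
Without clean data, it jumps from $g(1-\beta)$ to zero as $\eta$ crosses $\beta$. With 10% poison and $\beta=1/2$, any positive edge suffices, for large $n$, to keep 80% of the data and no poison. For $g\le1/4$ and fixed $m<1-\eta/\beta$, Theorems 2 and 3 give the cost $\Theta(g^{-3}\log n\log\log n)$ as $n\to\infty$, with constants independent of $g$.

**Scope.** The response curve is an assumption, like weak learnability in boosting. We do not prove that adversarial fine-tuning of a DNN satisfies it, and we report no experiments. The lower bounds concern worst-case purifiers, which may treat trusted and untrusted clean images differently. The upper bounds ensure that $G$ contains no poison, but not that it is an unbiased sample of the clean data.

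## 5. Conclusion

We determined what black-box progressive defense can achieve with a purifier that obeys a known response curve. Below the breakdown point, an arbitrarily small edge suffices to remove all poison without clean data. The curve determines exactly how much data must be sacrificed. Establishing such curves for concrete fine-tuning procedures remains open.

---

# Supplemental Material

We use Hoeffding's inequality in the following form. For independent $Y_i\in[0,1]$,
$$\Pr\Big[\Big|\sum_iw_i(Y_i-\mathbb EY_i)\Big|\ge\zeta\Big]\le2\exp\Big(-2\zeta^2\Big/\sum_iw_i^2\Big).$$
For a call $w$, the right side is at most $2e^{-2\zeta^2\sqrt n}$.

## A. Proof of Theorem 3

The scores are centered, so exactly a fraction $\pi$ of a level's total weight moves up. Also
$$\pi B_t(j)=n\rho\, u_t(j)\frac{1+a}2+n(1-\rho)v_t(j)\frac{1-a}2.$$
By induction, the total weight at level $j$ at time $t$ is $B_t(j)$, whatever the answers are. At time $t$, all occupied levels below $M$ have the parity of $t$.

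Let $h_t(j)=\sum_{i\in P}W_t(i,j)$ be the poisoned weight at level $j$. We compare it with the reference weight $\hat h_t(j)=\eta n\,u_t(j)$.

Fix a time and a level below $M$, and drop the indices. Let $U$ and $D=h-U$ be the poisoned weights sent up and down. Let $\hat U$ and $\hat D=\hat h-\hat U$ be the corresponding flows of $\hat h$ under the rising walk.

**Lemma 1.** *If $h\ge\hat h$, then $U\ge\hat U$. If $h\le\hat h$, then $D\le\hat D$.*

*Proof.* Both claims are immediate at level $-1$ and at unoccupied levels. At any other level,
$$\hat U=\frac{1+a}2\hat h,\qquad \frac{\hat h}B=\frac{b\chi}{1+\alpha},\qquad p=\frac hB.$$

*Case $p\le b$.* By (1),
$$U\ge f(h),\qquad\text{where } f(x)=x\big(\pi+a(1-x/B)\big).$$
This also holds when $h=0$. On $[0,B]$ we have $f'(x)=\pi+a(1-2x/B)\in[0,1]$, so both $f(x)$ and $x-f(x)$ are non-decreasing. Since $\hat h/B\le\chi$,
$$f(\hat h)\ge\hat h\big(\pi+a(1-\chi)\big)=\hat U.$$
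If $h\ge\hat h$, then $U\ge f(\hat h)\ge\hat U$. If $h\le\hat h$, then $D\le h-f(h)\le\hat h-f(\hat h)\le\hat D$.

*Case $p>b$.* Now $h>bB\ge(1+\alpha)\hat h$, so only the first claim applies. Whatever the scores, each sample sends up at least the fraction $(1-a)/2-\theta\ge(1-3\alpha/8)/2$. Therefore
$$U\ge\frac{(1+\alpha)(1-3\alpha/8)}2\hat h\ge\frac{1+\alpha/4}2\hat h\ge\hat U.\qquad\square$$

**Lemma 2.** *For all $t\le T$ and $j<M$,*
$$E_t(j):=\sum_{k\le j}\big(h_t(k)-\hat h_t(k)\big)\le0.$$

*Proof.* At $t=0$ this follows from $|P|\le\eta n$. Set $E_t(-2)=0$ and assume the claim at time $t$.

Consider the boundary between levels $j$ and $j+1$. Only the level $k\in\{j,j+1\}$ with the parity of $t$ can send weight across it. If $k=M$, nothing crosses and $E_{t+1}(j)=E_t(j)$. Otherwise, in terms of the flows out of level $k$,
$$E_{t+1}(j)=E_t(k)-(U-\hat U)=E_t(k-1)+(D-\hat D).$$
If $h_t(k)\ge\hat h_t(k)$, Lemma 1 makes the first expression nonpositive. Otherwise it makes the second nonpositive. $\square$

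**No poison is kept.** Let $X_t$ be the rising walk. A step from a level in $[0,M-1]$ multiplies $e^{-\lambda X_t/2}$ in expectation by $\sqrt{1-a^2}$. A step from $-1$ multiplies it by $e^{-\lambda/2}\le\sqrt{1-a^2}$. Hence
$$\Pr[X_T<M]\le e^{\lambda M/2}\,\mathbb E\big[e^{-\lambda X_T/2}\mathbf 1_{X_T<M}\big]\le e^{\lambda M/2-a^2T/2}\le\delta/n.$$
By Lemma 2, the total poisoned weight below $M$ is at most $\eta\delta<\delta$. So no poisoned sample belongs to $G$.

**Size of the retained set.** Let
$$V(j)=e^{\lambda j}-1-(1-e^{-\lambda})j.$$
Then $V(-1)=V(0)=0$, and $V\ge0$ on all levels. For the falling walk, a step from $[0,M-1]$ preserves the expectation of $e^{\lambda j}$. It therefore raises the expectation of $V$ by $a(1-e^{-\lambda})\le2a^2$. A step from $-1$ leaves $V$ unchanged.

Put $x=\lambda M$, so that $x\ge2\log(16\Lambda/\delta)\ge2$. Then $V(M)\ge e^x-1-x\ge e^x/2$. Using $\Lambda\ge1$ and $xe^{-x/2}\le1$,
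$$v_T(M)\le4a^2Te^{-x}\le4(x+2\Lambda+1)e^{-x}\le16\Lambda e^{-x/2}\le\delta.$$
The total weight below $M$ is thus at least $(1-\rho)(1-\delta)n$. It is also at most $|G|+\delta n$, which gives $|G|\ge(1-\rho-2\delta)n$.

**The calls.** The bound on $MT$ follows from $2a\le\lambda\le3a$. It remains to show that $v_t(j)\ge3^{-(M+1)}/2$ at each occupied level $j<M$.

Every permitted step has probability at least $1/3$, which settles the case $t\le M+1$. For larger $t$, the falling walk is unabsorbed at time $t-M-1$ with probability at least $1/2$. From any such position there is a path of exactly $M+1$ steps to $j$ that avoids $M$. The bound on $w_i$ now follows from $W_t(i,j)\le1$ and $B_t(j)\ge(1-\rho)n\,v_t(j)$. $\blacksquare$

## B. The Upper Bounds in Theorems 1 and 2

**Lemma 3 (dilution).** *Let $0<b<\beta$ and $b<y<\varphi(b)$, and put $\tau=b/y$. Let $w^0$ be uniform on at least $\sqrt n$ clean samples. Let $w$ be a call with poison share $q\in(0,y]$. If $s$ is the answer to $w'=\tau w+(1-\tau)w^0$ of a purifier obeying $\gamma$, then*
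$$\mathrm{Edge}(w,s)\ge g':=\frac by-\frac b{\varphi(b)}>0.$$

*Proof.* The vector $w'$ is a valid call, with poison share $p=\tau q\le b$. We apply (1) to $w'$, drop the nonpositive contribution of $w^0$, and then apply (1) to $w$:
$$\begin{aligned}
\tau q(1-b)\gamma(b)&\le\sum_iw_i's_i(z_i-p)\le\tau\sum_iw_is_i(z_i-p)\\
&\le\tau\big(q(1-q)\,\mathrm{Edge}(w,s)+q-p\big).
\end{aligned}$$
Dividing by $\tau q$ gives
$$(1-q)\,\mathrm{Edge}(w,s)\ge(1-b)\gamma(b)-1+\tau=g'.\qquad\square$$

**Proof of Theorem 2(1).** We first obtain a clean set. If a clean extra dataset is given, use it. Otherwise $\eta<\beta$. Choose $b_0\in(\eta,\beta)$ and run Algorithm 1 with edge $\gamma(b_0)$, threshold $b_0$, and slack parameters so small that $\rho+2\delta<1$. By Theorem 3, the calls are valid for large $n$, and the output is a clean set of size $\Omega(n)$.

Since $\eta/(1-m)<\beta^*$, we can choose $b\in(0,\beta)$ and $y$ with
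$$\max\{b,\ \eta/(1-m)\}<y<\varphi(b).$$
Lemma 3 simulates a purifier with edge $g'$ at all poison shares in $(0,y]$. Run Algorithm 1 on the whole training set with this purifier, choosing $\alpha$ and $\delta$ so that $(1+\alpha)\eta/y+2\delta\le1-m$. It returns at least $mn$ samples and no poison, and we keep $\lceil mn\rceil$ of them. All parameters are independent of $n$, so both runs make $O(\log n\log\log n)$ calls. $\blacksquare$

**Upper bounds in Theorem 1.** Random selection always gives at most $\eta m+o(1)$. Now suppose $\eta<\beta$, or $\eta<\beta^*$ with clean data. For $m<1-\eta/\beta^*$, Theorem 2(1) gives zero.

For the remaining $m$, find a clean set of fraction $m_0<1-\eta/\beta^*$ and complete it uniformly at random. The expected residual poison is at most
$$\eta\,\frac{m-m_0}{1-m_0}+o(1).$$
Letting $m_0\uparrow1-\eta/\beta^*$ gives $\eta-\beta^*(1-m)$. $\blacksquare$

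## C. The Lower Bounds in Theorem 1

Choose $\kappa\in(0,1]$ and $y\in(0,1)$ with $\kappa y<\eta$. Fix $A\subseteq[n]$ of size $\lfloor\kappa n\rfloor$. Poison each member of $A$ independently with probability $y$, and nothing else. Then $|P|\le\eta n$ with probability $1-o(1)$.

Run the defender with the answer $s=\mathbf 1_A$ to every call. Its calls and its output are independent of $P$, so
$$\mathbb E|G\cap P|\ge y(m+\kappa-1)n-1.\tag{2}$$
Write $F=\sum_{i\in A}w_i$. For any fixed $\zeta>0$, Hoeffding's inequality and a union bound over $2^{n^{1/3}}$ calls show that, with probability $1-o(1)$, every call satisfies
$$p\ge yF-\zeta.\tag{3}$$
In each of the following two cases, (3) implies that the answer obeys $\gamma$.

*(a) There is no clean data, $\kappa=1$, and $y>\beta$.* Here $F=1$ and the edge is zero. Take $\zeta<y-\beta$. Then $p>\beta$, so $\gamma(p)\le0$.

*(b) In either setting, $y>\beta^*$.* Take $\zeta=(y-\beta^*)(1-\gamma(0))$. The edge equals $(1-F)/(1-p)$. This is at least $\gamma(p)$ if $\gamma(p)\le0$ or if $F\le1-\gamma(0)$.

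Otherwise $p\le\beta$, and (3) gives $p\ge\beta^*F$. We have $\varphi(p)\le\beta^*$; for $p=\beta$ this follows from the monotonicity of $\gamma$ by taking a limit from the left. Thus
$$F\le\frac p{\varphi(p)}=1-(1-p)\gamma(p),$$
and again the edge is at least $\gamma(p)$.

Now let the actual purifier return $\mathbf 1_A$, unless this would violate the curve, in which case it returns $z$. This purifier always obeys $\gamma$. With probability $1-o(1)$, we have $|P|\le\eta n$ and the run coincides with the one above. Averaging (2) over $P$ gives, in both cases,
$$\liminf_{n\to\infty}\mathrm{Res}_n(m)\ge y(m+\kappa-1).$$

It remains to choose the parameters.

- If $\eta>\beta$ and there is no clean data, use (a) with $y\uparrow\eta$. This gives $\eta m$.
- If $\eta>\beta^*$, use (b) with $\kappa=1$ and $y\uparrow\eta$. This gives $\eta m$.
- If $\eta\le\beta^*<1$, use (b), letting $\kappa\uparrow\eta/y$ and then $y\downarrow\beta^*$. This gives $\eta-\beta^*(1-m)$, which equals $\eta m$ when $\eta=\beta^*$.
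- If $\beta^*=1$, any $P$ of size $\lfloor\eta n\rfloor$ gives $\eta-(1-m)$ by counting.

Together with $\mathrm{Res}_n\ge0$, these bounds complete the proof of Theorem 1. $\blacksquare$

## D. Proof of Theorem 2(2)

In this section we reset the notation:
$$\gamma_0=\gamma(0),\quad a=\min\Big\{2\gamma_0,\frac{1+\gamma_0}2\Big\},\quad\lambda=\log\frac{1+a}{1-a},\quad r=\Big\lceil\frac1a\Big\rceil,$$
$$N_0=\max\{1,\lfloor r^3/240\rfloor\},\qquad c=\frac1{2(1+e^{\lambda r})}.$$
Then $\gamma_0<a<1$, $r\ge2$, $ar\le2$, and $N_0\ge r^3/480$.

### D.1 Moving a Particle by Topplings

Fix a sequence of integer sites $j_1,\dots,j_N$, called *topplings*. At step $t$, a particle moves only if it is at $j_t$. It then steps down with probability $(1+a)/2$ and up otherwise. If $X$ is its position, then $e^{\lambda X}$ is a martingale.

**Lemma 4.** *Under at most $N_0$ topplings, a particle started at $0$ reaches $\{-r,r\}$ with probability at most $1/2$.*

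*Proof.* Freeze the particle at $\pm r$, and suppose that $N$ topplings freeze it with probability greater than $1/2$. Since $r\ge2$, we have $N>1$. Let $f_t$ be the probability that it moves at step $t$, and let $S=\sum_tf_t$. A move from $j$ raises $X^2$ in expectation by $1-2aj\le5$. Hence $S>r^2/10$.

Following [17], consider $\mathbb E|X-X'|$, where $X'$ is an independent copy. If both particles move, their expected distance goes from $0$ to $1-a^2$. If exactly one moves, their expected distance falls by at most $a$. So step $t$ changes $\mathbb E|X-X'|$ by at least
$$(1-a^2)f_t^2-2af_t(1-f_t)\ge f_t^2-2af_t.$$
The distance never exceeds $2r$. By Cauchy–Schwarz,
$$\frac{S^2}N\le\sum_tf_t^2\le2r+2aS\le\frac{24S}r.$$
Therefore $N>r^3/240$, and so $N>N_0$. $\square$

**Lemma 5.** *A particle started at $0$ stays in $(-2r,2r)$ throughout $N$ topplings with probability at least $c^{1+N/N_0}$.*

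*Proof.* Freeze the particle at $\pm2r$. Let $\psi(j)$ be the probability that a particle moving at every step, started at $j$, reaches $0$ before $\pm2r$. The gambler's ruin formula gives $\psi(j)\ge1/(1+e^{\lambda r})=2c$ for $|j|\le r$.

Consider a block of at most $N_0$ topplings, started from $j$. Stopped at the first visit to $0$, the process $\psi(X)$ is a martingale. Thus
$$\psi(j)=\Pr[\text{visit }0]+\mathbb E[\psi(X_{\rm end});\ \text{no visit}].$$
After a visit to $0$, Lemma 4 shows that the conditional expectation of $\psi(X_{\rm end})$ is at least $c$. Hence $\mathbb E\,\psi(X_{\rm end})\ge c\,\psi(j)$. Iterate over $\lceil N/N_0\rceil$ blocks, and use $\psi(0)=1$, $\psi\le1$ and $\psi(\pm2r)=0$. $\square$

**Lemma 6.** *Freeze the particle at $\pm R$, and let $K=\lfloor R/(4r)\rfloor\ge1$. If $N$ topplings bring it from $0$ to $-R$ with probability at least $\sigma$, then*
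$$N\ge KN_0\Big(\frac{\log(\sigma K)}{\log(1/c)}-1\Big).$$

*Proof.* For $1\le k\le K$, let $N_k$ count the topplings in the interval $I_k=(-4rk,-4r(k-1))$. The particle visits the center of $I_k$ with probability at least $\sigma$. After its first visit, it stays in $I_k$ until the end with probability at least $c^{1+N_k/N_0}$, by Lemma 5. The intervals are disjoint, so Jensen's inequality gives
$$1\ge\sigma\sum_{k=1}^Kc^{1+N_k/N_0}\ge\sigma Kc^{1+N/(KN_0)}.\qquad\square$$

### D.2 A Purifier that Uses Two Topplings per Call

Suppose a successful defender makes at most $Q$ calls. We may assume $Q\le(\log n)^2$.

Poison each training sample independently with probability $\eta/2$. Given $z$, draw independent coins $\xi_{i,t}\in\{\pm1\}$ with mean $a(2z_i-1)$, for $t\le2Q$. Put $R=\lfloor(\log n)/(20\lambda)\rfloor$.

All training samples start at level $0$. Toppling number $t$, at a site $j\in(-R,R)$, moves each sample $i$ at level $j$ by $\xi_{i,t}$. A toppling at any other site is void. A sample that reaches $\pm R$ is *exposed*: its label $z_i$ is revealed. Clean extra samples are exposed from the start.

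The *history* consists of the defender's randomness, the coins used so far, and the exposed labels. We will choose the topplings and the answers as functions of the history, so its likelihood factors over the samples. Given the history, the labels are therefore independent, and an unexposed sample at level $j$ has poison odds $\frac{\eta}{2-\eta}e^{\lambda j}$. Write $q_i$ for the conditional probability that $z_i=1$. For unexposed samples, both $q_i$ and $1-q_i$ are $\Omega(n^{-1/20})$.

A call $w$ is answered as follows.

*Case 1: the unexposed samples have weight less than $n^{-1/20}$.* Make two void topplings. If the exposed clean samples have weight at least $1/3$, give them score $0$ and all others score $1$. Otherwise the exposed poisoned samples have weight at least $1/3$; give them score $1$ and all others score $0$. In both situations the edge is at least $1-3n^{-1/20}\ge\gamma_0$.

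*Case 2: the unexposed samples have weight at least $n^{-1/20}$.* Let $\bar p=\sum_iw_iq_i$. Both $\bar p$ and $1-\bar p$ are $\Omega(n^{-1/10})$. Define the probability vectors
$$\mu_i=\frac{w_iq_i}{\bar p},\qquad\nu_i=\frac{w_i(1-q_i)}{1-\bar p}.$$
There is a real $x$ such that $\mu_i=e^{\lambda(j-x)}\nu_i$ for every unexposed sample at level $j$. Topple $\lfloor x\rfloor$ and then $\lfloor x\rfloor+1$.

An unexposed sample that began the call at one of these two levels gets score $1$ if its first coin used in this call is $+1$, and score $0$ otherwise. Every other sample gets $s_i=\mathbf 1[\mu_i>\nu_i]$. Each of these other samples is exposed or has $|j-x|\ge1$, so it satisfies
$$|\mu_i-\nu_i|\ge\tanh(\lambda/2)(\mu_i+\nu_i)=a(\mu_i+\nu_i).$$

Condition on the history before the call. For samples of both kinds,
$$\mu_i\Big(\mathbb E[s_i\mid z_i=1]-\tfrac12\Big)-\nu_i\Big(\mathbb E[s_i\mid z_i=0]-\tfrac12\Big)\ge\frac a2(\mu_i+\nu_i),$$
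where terms with zero coefficient are omitted. Summing over $i$ gives
$$\frac{\mathbb E\sum_iw_iz_is_i}{\mathbb E\sum_iw_iz_i}-\frac{\mathbb E\sum_iw_i(1-z_i)s_i}{\mathbb E\sum_iw_i(1-z_i)}\ge a.$$
The pairs $(z_i,s_i)$ are conditionally independent. By Hoeffding's inequality, all four sums are within $n^{-1/5}$ of their means, except with probability at most $8e^{-2n^{1/10}}$. The actual edge is then at least $a-O(n^{-1/10})\ge\gamma_0$.

Whenever an answer would violate the curve, let the actual purifier return $z$ instead. This purifier always obeys $\gamma$. With probability $1-o(1)$, no replacement occurs and $|P|\le\eta n$. So the defender succeeds with probability at least $1/2-o(1)$ in the process without replacements, which we now analyze.

### D.3 Counting the Calls

If $G$ contains at least $mn/2$ unexposed samples, its conditional probability of being clean is at most $(1-\Omega(n^{-1/20}))^{mn/2}=o(1)$. Hence, with probability at least $1/3$, at least $mn/2$ clean training samples are exposed by the end.

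There are at most $(2R)^{2Q}=e^{o(n)}$ toppling sequences, counting all void topplings as one choice. For each fixed sequence, the number of clean training samples that it would expose is binomial. By Hoeffding's inequality and a union bound, all these numbers are within $mn/4$ of their means with probability $1-o(1)$. It follows that some fixed sequence of $2Q$ topplings exposes a given clean sample with probability at least $m/4$.

A clean sample moves as the particle of Section D.1. Since $e^{\lambda X}$ is a martingale, it reaches $+R$ with probability at most $e^{-\lambda R}=o(1)$. It therefore reaches $-R$ with probability at least $m/5$, and Lemma 6 gives
$$2Q\ge KN_0\Big(\frac{\log(mK/5)}{\log(1/c)}-1\Big),\qquad K=(1+o(1))\frac{\log n}{80\lambda r}.$$
Thus $Q=\Omega(\log n\log\log n)$.

If $\gamma_0\le1/4$, then $a=2\gamma_0\le1/2$, so $\lambda\le3a$ and $\lambda r\le6$. Hence $\log(1/c)$ is bounded by an absolute constant, and $N_0\ge(2\gamma_0)^{-3}/480$. For large $n$ this gives $Q\ge c_0\gamma_0^{-3}\log n\log\log n$, with $c_0>0$ absolute. $\blacksquare$
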